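# Sample Complexity Bounds for Models with Intractable Likelihoods via Approximate Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a method for learning distributions whose densities are integrals with no closed form. It rests on an approximation theorem: any function obtained from exponential-logarithmic formulas by repeated integration and normalization is, everywhere, within a factor $1+\eta$ of a function definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$.

We deduce that every model built from such formulas by conditioning, marginalization and change of variables can be learned to total variation error $\varepsilon$ from $O(p\log(C/\varepsilon)/\varepsilon^2)$ samples. Here $p$ is the number of parameters and $C$ depends only on the formulas. The bound is agnostic. It allows unbounded parameters, singular distributions, arbitrary covariates, and conditioning on arbitrarily rare events. For latent-variable models whose energy is a ReLU network with $W$ weights, we show that the worst-case sample complexity is $\Theta(W^2/\varepsilon^2)$ for $2^{-W}\le\varepsilon\le 1/200$, already at constant depth.

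## 1 Introduction

Ashtiani, Ben-David, Harvey, Liaw, Mehrabian and Plan [4] proved that learning a mixture of $k$ Gaussians in $\mathbb R^d$ takes $\widetilde\Theta(kd^2/\varepsilon^2)$ samples, with no assumption on the parameters. Their closing section states a general expectation: for natural parametric classes, the sample complexity should be the number of parameters divided by $\varepsilon^2$, up to logarithmic factors.

The usual way to verify this is to bound the VC dimension of the sets $\{x:f_\theta(x)>f_{\theta'}(x)\}$, which requires a formula for the density. Many standard models have none. They are specified by an unnormalized joint density, from which hidden variables are integrated out. Their normalizing constants may depend on covariates or on other hidden variables. Covering the parameter space does not help either, since the parameters are unbounded.

This paper proves the expected upper bound for a class of models that is closed under all these operations.

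### 1.1 The learning framework

Write $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. A *model* is a family of distributions $P_\theta(\cdot\mid y)$ on $\mathbb R^d$, indexed by a parameter $\theta\in\Theta\subseteq\mathbb R^p$ and a covariate vector $y$. The learner receives $n$ independent copies of a pair $(Y,X)$ with an arbitrary law $Q$. The loss of $\theta$ is
$$\operatorname{err}(\theta)=\mathbf E\,\mathrm{TV}\big(P_\theta(\cdot\mid Y),Q(\cdot\mid Y)\big).$$

**Definition 1.1 (agnostic learning).** A model can be *3-learned* from $n$ samples if some learner, for every $Q$ and with probability at least $1-\delta$, returns $\hat\theta\in\Theta$ with $\operatorname{err}(\hat\theta)\le3\inf_\theta\operatorname{err}(\theta)+\varepsilon$.

A constant covariate gives the density estimation problem of [4]. The setting is *realizable* if some $\theta$ has zero loss. As is customary, we do not discuss the measurability of suprema and estimators.

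### 1.2 Tame models

A set or function is *definable* if it is described by a first-order formula over the reals. The formula may use constants, $+$, $\times$, $<$, $\exp$, and restrictions to $[-1,1]^k$ of functions analytic near that cube. This is the structure $\mathbb R_{\mathrm{an,exp}}$; omitting $\exp$ gives $\mathbb R_{\mathrm{an}}$. Logarithms, powers, matrix inverses, and ReLU, sigmoid and softmax networks are definable, jointly in their inputs and parameters.

**Definition 1.2 (tame function).** The *tame* functions form the smallest class of functions $\mathbb R^k\to[0,\infty)$, over all $k$, that contains the nonnegative definable functions and is closed under:

- sums, products and reciprocals;
- substitution of definable maps;
- integration, $f\mapsto\int_{\mathbb R}f(\cdot,z)\,dz$.

We set $1/0=0$ and give divergent integrals the value $0$. By Tonelli's theorem, these conventions do not alter a convergent multiple integral.

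**Definition 1.3 (tame model).** A model is *tame* if $P_\theta(\cdot\mid y)$ is the law of $G(\theta,y,Z)$, where $G$ is definable and $Z\in\mathbb R^m$ has density proportional to a tame function $w(\theta,y,\cdot)$. The set $\Theta$ is arbitrary, provided $0<\int w\,dz<\infty$ for all parameters and covariates in use.

### 1.3 Main results

Our first result says that the number of parameters bounds the sample complexity of every tame model. The notation $O(\cdot)$ hides only absolute constants.

**Theorem 1.4.** *For every tame model with $p\ge1$ parameters there is a constant $C$, depending only on $w$ and $G$, such that the model can be 3-learned from*
$$O\!\left(\frac{p\log(C/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)$$
*samples.*

Behind it is a result about integrals. Tame functions need not be definable: $\int_0^te^{z^2}dz$ is not [14]. They are, however, definable up to any relative error.

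**Theorem 1.5.** *For every tame $f$ and every $\eta>0$ there is a definable $g$ with $e^{-\eta}g\le f\le e^{\eta}g$ everywhere.*

We do not obtain an effective bound on $C$. For one important family we determine the dependence on the model's size. Fix a feedforward ReLU architecture with $W$ weights and biases, inputs $(x,z)\in\mathbb R^d\times\mathbb R^m$, and a linear output $E_\theta(x,z)$. Its *latent energy model* consists of the densities proportional to
$$F_\theta(x)=\int_{\mathbb R^m}e^{-E_\theta(x,z)}\,dz,$$
over all $\theta\in\mathbb R^W$ for which $F_\theta$ is integrable.

**Theorem 1.6.** *Every latent energy model with $W$ weights can be 3-learned from $O\big((W^2+W\log(1/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ samples.*

**Theorem 1.7.** *The following hold in the realizable setting with $\delta=1/3$.*

*(a) For all large $W$ and all $\varepsilon\le1/200$, some latent energy model on $\mathbb R^3$, of constant depth and with at most $W$ weights, requires $\Omega(W^2/\varepsilon^2)$ samples.*

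*(b) For all large $s$, some tame model with one parameter, written with $O(s)$ arithmetic operations, comparisons, substitutions and integrals, requires $\Omega(2^s)$ samples at $\varepsilon=1/10$.*

Without hidden variables, an energy of depth $L$ needs only $O(WL\log W/\varepsilon^2)$ samples, by [6, 9]. So at constant depth, hidden variables essentially square the dependence on $W$. Part (b) shows that $\log C$ in Theorem 1.4 cannot be polynomial in the length of the model's description.

**Our techniques.** We first show that every nonnegative definable function is, up to a constant factor, the derivative of a definable function, uniformly in all parameters. Using this antiderivative as a coordinate turns any integral into a definable factor times the average of a function bounded above and below. The first factor carries all the unbounded behavior. The second is Lipschitz with respect to symmetric differences in a definable family of sets. This decomposition survives every operation in Definition 1.2, and it bounds the covering numbers of likelihood ratios. For ReLU energies we replace the antiderivative by an explicit affine change of coordinates.

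**Minimax estimation rates.** Theorem 1.4 gives every tame model a realizable minimax risk of $O(\sqrt{p\log(Cn)/n})$. Gaussian location families show that the factor $\sqrt{p/n}$ is needed in general. The theorem does not supersede the bound of [4], whose logarithmic factors are explicit in $k$ and $d$.

**Computational efficiency.** Our learner is a minimum distance estimator. We make no claim about its running time.

**Paper outline.** Section 2 lists the results we cite, and Section 3 discusses the scope of tame models. Section 4 proves Theorem 1.5. Sections 5 and 6 prove the upper and lower bounds.

### 1.4 Related work

In classification, Goldberg and Jerrum [15] and Karpinski and Macintyre [17] bound the VC dimension of classes given by formulas. Kratsios et al. [20] apply o-minimality to supervised learning with general architectures. Through minimum distance estimation [9, 27] or $\rho$-estimation [5], such bounds give learners for models with *definable densities*. Lechner and Ben-David [21] show that no scale-invariant dimension characterizes distribution learning in general.

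The closest result to Theorem 1.5 is due to Comte, Lion and Rolin [7]: parametric integrals of $\mathbb R_{\mathrm{an}}$-definable functions are definable in $\mathbb R_{\mathrm{an,exp}}$. This excludes even Gaussian integrands. As far as we know, it is open whether all parametric integrals of $\mathbb R_{\mathrm{an,exp}}$-definable functions lie in an o-minimal structure.

Koiran [19] approximates volumes of definable sets with *additive* error, which does not control quotients of small integrals. Our one-variable argument adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank [23]. The additions here are uniformity in parameters and a decomposition that can be iterated.

For neural models, total variation guarantees are known for one-layer ReLU generators [26], including conditional ones [16].

| Class | Samples, for constant $\delta$ | Reference |
|---|---|---|
| Mixtures of $k$ Gaussians | $\widetilde\Theta(kd^2/\varepsilon^2)$ | [4] |
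| ReLU energies, no hidden variables | $O(WL\log W/\varepsilon^2)$ | [6, 9] |
| ReLU energies with hidden variables, $\varepsilon\ge2^{-W}$ | $\Theta(W^2/\varepsilon^2)$ | this paper |
| All tame models | $O(p\log(C/\varepsilon)/\varepsilon^2)$ | this paper |

## 2 Preliminaries

### 2.1 Definable sets

The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal [13]. We use the standard consequences [12]:

- Definable sets have finite decompositions into $C^1$ cells.
- For definable $f$, the one-variable function $f(t,\cdot)$ is piecewise $C^1$ and monotone, with a number of pieces bounded independently of $t$.
- Derivatives, limits and inverses of definable functions are definable.

In an elementary extension $\mathbb R^*$ of the structure, an element is *finite* if its absolute value is at most some natural number. Write $a\asymp b$ if $a/b$ and $b/a$ are finite. Write $a\prec b$ if $n|a|<|b|$ for all $n\in\mathbb N$.

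**Fact 2.1 [13].** Every definable function is given piecewise by finitely many terms built from constants, $+$, $\times$, $\exp$, $\log$ and restricted analytic functions.

**Fact 2.2 (valuation inequality; [13, Section 3], [11]).** Let $M$ be an elementary substructure of $\mathbb R^*$, and let $e_1,\dots,e_q\in\mathbb R^*$. Take any $q+1$ nonzero elements that are $\mathbb R_{\mathrm{an}}$-definable from $M\cup\{e_1,\dots,e_q\}$. Then some product of their integer powers, with exponents not all zero, is $\asymp$ to an element of $M$.

**Fact 2.3 [3].** A definable family of sets indexed by $\mathbb R^p$ has at most $Cr^p$ traces on any $r\ge1$ points, where $C$ depends only on the family.

### 2.2 Sign patterns and Fano's inequality

**Fact 2.4.** Let $L,D\ge2$.

(a) Any $L$ polynomials of degree at most $D$ on $\mathbb R^q$ realize at most $(LD)^{O(q)}$ vectors of signs in $\{-,0,+\}$ [22, 25].

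(b) Suppose that among $L$ smooth functions on $\mathbb R^q$, every common level set of at most $q$ functions has at most $B$ components. Then at most $B(2L+1)^q$ vectors of nonzero signs occur ([17]; [2, Chapter 7]).

(c) Consider polynomials of degree at most $D$ in $v$ real variables and their exponentials. Their common zero set has at most $2^{O(v^2)}D^{O(v)}$ components [18].

**Lemma 2.5.** *Consider $L$ functions $A+\log|B|$ on $\mathbb R^q$, with $A,B$ rational of degree at most $D$. At points where all are defined and nonzero, they realize at most $2^{O(q^2)}(LD)^{O(q)}$ sign vectors.*

*Proof.* Choose one point for each sign vector. Write $A=A_1/A_2$ and $B=B_1/B_2$. For small $\tau>0$, each function has the same signs at these points as the smooth function
$$H=2A_1A_2+A_2^2\log\frac{B_1^2+\tau}{B_2^2+\tau}.$$
Adding a uniquely determined variable $u$ rewrites $H=c$ as $2A_1A_2+A_2^2u=c$ and $(B_2^2+\tau)e^u=B_1^2+\tau$. Apply Fact 2.4(c) with $v\le2q$, and then Fact 2.4(b). ∎

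**Fact 2.6 (Fano).** Suppose $Q_1,\dots,Q_M$ are pairwise more than $2\varepsilon$ apart in total variation, and $\mathrm{KL}(Q_i\|Q_0)\le\kappa$ for some $Q_0$ and all $i$. Any learner using $n$ samples has, for some $i$, probability at most $(n\kappa+\log2)/\log M$ of coming within $\varepsilon$ of $Q_i$.

## 3 Justification for our model

**What is covered.** Tame models are closed under products, finite mixtures, marginalization, definable transformations, and conditioning on definable events of positive probability. They are also closed under feeding one model's output to another: divide each weight by its integral and multiply. Variables with finitely many values are encoded by intervals.

Examples include truncated mixtures, selection models, finite Boltzmann machines, conditional random fields with hidden variables, and neural samplers reweighted by a definable reward. Since the Gamma function is tame, hierarchical Dirichlet and Student models with latent shape parameters are included too.

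**Some restriction is necessary.** Consider the densities $1+\sin(2\pi\theta x)$ on $[0,1]$, for positive integers $\theta$. They are pairwise at total variation distance at least $1/4$, and each has divergence at most $1/2$ from the uniform density. By Fact 2.6, this one-parameter family is not learnable.

**Integration needs its own argument.** Marginalization does not preserve learnability. For any distributions $P_1,P_2,\dots$, the family $P_j\otimes\mathrm{Unif}[j,j+1]$ is learnable from one sample.

Conditioning creates a different difficulty. The event $\{z_1z_2\le t\}$ in the unit square has probability $t(1+\log(1/t))$. Additive approximations cannot distinguish this from zero as $t\to0$, and the conditional law spreads over an unbounded number of scales.

## 4 Approximate integration

### 4.1 Antiderivatives up to a constant factor

**Lemma 4.1.** *Let $g:\mathbb R^k\times\mathbb R\to[0,\infty)$ be definable. There are a definable $F$ and a constant $C$ such that, for every $t$ and all but at most $C$ values of $z$,*
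$$g(t,z)/C\le\partial_zF(t,z)\le Cg(t,z).$$

*Proof.* For definable $F$ and $n\in\mathbb N$, let $A_{F,n}$ be the set where $\partial_zF$ exists and $g/n\le\partial_zF\le ng$. It suffices to cover $\{g>0\}$ by finitely many sets $A_{F,n}$ and finitely many definable graphs $\{z=c(t)\}$. Indeed, we can then paste the functions $F$ together, using $0$ on $\{g=0\}$. By o-minimality, this creates boundedly many exceptional points on each line.

Suppose there is no such cover. By compactness, some elementary extension contains a point $(t,z)$ with $g(t,z)>0$ that lies in no $A_{F,n}$ and on no definable graph. The set $M=\{c(t):c\text{ definable}\}$ is an elementary substructure, and $z\notin M$.

By o-minimality, any definable property with parameters in $M$ that holds at $z$ holds on an open interval around $z$ with endpoints in $M\cup\{\pm\infty\}$. Such an interval contains a point of $M$. We may therefore identify each element $a=a(t,z)$ with its germ in $z$, and write $a'$ for its derivative.

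Call $a\ne0$ *flat* if $a\asymp c$ for some $c\in M$, and *steep* otherwise. Put $a^\dagger=a'/a$.

*Step 1: if $b$ is steep and $u$ is finite, then $u'\prec b^\dagger$.* Otherwise there are $n\in\mathbb N$ and an interval as above on which $b\neq 0$, $u$ is monotone, $|u|\le n$, and $|b^\dagger|\le n|u'|$. By the mean value theorem, $\log|b|$ varies by at most $2n^2$ there. Comparing $z$ with a point of $M$ in the interval shows that $b$ is flat, a contradiction.

In particular $b^\dagger\ne0$. Taking $u=\log|a/c|$ also shows that $a^\dagger\prec b^\dagger$ for every flat $a$.

*Step 2: a slowest steep element.* By Fact 2.1, $g(t,z)$ is the value of a term. Let $e_1,\dots,e_q$ be the values of its subterms. Let $K$ be the field generated by $M$, the $e_i$, and all partial derivatives of the term's restricted analytic functions, evaluated at their arguments. By the chain rule, $K$ is closed under differentiation. Its elements are $\mathbb R_{\mathrm{an}}$-definable from $M$ and the $e_i$.

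Suppose $b_1,\dots,b_r\in K$ are steep and $b_1^\dagger\prec\dots\prec b_r^\dagger$. For a nontrivial product $a=\prod b_i^{n_i}$, we have $a^\dagger=\sum n_ib_i^\dagger\asymp b_j^\dagger$, where $j$ is the largest index with $n_j\ne0$. By Step 1, $a$ is not flat. Fact 2.2 now gives $r\le q$. Hence, if $K$ has steep elements, it has a steep element $b$ such that $b^\dagger/a^\dagger$ is finite for every steep $a\in K$.

*Step 3: the antiderivative.* If $g\asymp c\in M$, take $F=cz$. Otherwise $g$ is steep. Choose $b$ as in Step 2 and put $a=g/b^\dagger\in K$.

If $a\asymp c\in M$, take $F=c\log|b|$. If $a$ is steep, then $u=b^\dagger/a^\dagger$ is finite. Taking $F=au$ gives
$$F'=ab^\dagger+au'=g\,(1+u'/b^\dagger),$$
and $u'/b^\dagger$ is infinitesimal by Step 1.

In every case $F'\asymp g$. After a change of sign if needed, $(t,z)$ lies in some $A_{F,n}$, a contradiction. ∎

### 4.2 A decomposition that survives integration

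**Definition 4.2.** A Borel function $h:\mathbb R^k\to\mathbb R$ is *controlled* if there are a constant $C$ and a definable family $A_t\subseteq[0,1]^r$ such that
$$|h(t)-h(t')|\le C\operatorname{vol}(A_t\triangle A_{t'})\qquad\text{for all }t,t'.$$

Controlled functions are bounded. They have four closure properties.

1. A definable $h$ with $|h|\le C$ is controlled: take $A_t=[0,(h(t)+C)/2C]$.
2. A Lipschitz function of finitely many controlled functions is controlled: pad the witnessing sets to a common dimension and stack them along a new coordinate.
3. Substitution of a definable map preserves control.
4. If $h(t,u)$ is controlled, so is $\int_0^1h(t,u)\,du$: use the sets $\{(u,v):u\in[0,1],\,v\in A_{t,u}\}$.

**Theorem 4.3.** *Every tame function equals $ge^h$, with $g\ge0$ definable and $h$ controlled. In particular, its zero set is definable, and it is controlled if it is bounded.*

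*Proof.* Functions of this form include the nonnegative definable ones. They are closed under products, reciprocals and substitution. For sums, put $\alpha=g_1/(g_1+g_2)\in[0,1]$ and write
$$g_1e^{h_1}+g_2e^{h_2}=(g_1+g_2)\big(\alpha e^{h_1}+(1-\alpha)e^{h_2}\big).$$
The second factor is controlled and bounded away from zero, so its logarithm is controlled.

For integration, apply Lemma 4.1 to $g(t,z)$. Up to finitely many points, the set $\{z:g(t,z)>0\}$ is a union of boundedly many open intervals $I_j(t)$, definable in $t$, on each of which $F$ is $C^1$ and $g/C\le\partial_zF\le Cg$. Let $L_j(t)$ be the length of $F(t,I_j(t))$, with $L_j=0$ for an empty interval. Since $h$ is bounded, $\int ge^h\,dz$ diverges exactly where some $L_j$ is infinite. This is a definable set, and on it the assigned value is $0$.

Where $0<L_j<\infty$, let $T_j(t,\cdot):(0,1)\to I_j(t)$ be the inverse of $F(t,\cdot)$ after an affine rescaling of its range. Put $\kappa_j=(g/\partial_zF)(t,T_j)$. Elsewhere put $T_j=0$ and $\kappa_j=1$. Both functions are definable, and $1/C\le\kappa_j\le C$. Wherever the integral converges,
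$$\int g e^h\,dz=\sum_jL_j(t)\int_0^1\kappa_j(t,u)\,e^{h(t,T_j(t,u))}\,du.\tag{1}$$
Each integral on the right is controlled and bounded away from zero. So each summand has the required form, and hence so does the sum.

Finally, if $ge^h$ is bounded, then so is $g$, and properties 1 and 2 apply. ∎

*Proof of Theorem 1.5.* We use induction on Definition 1.2. Only integration needs an argument. Replacing the integrand by a definable approximation preserves the divergence set and changes the integral by an arbitrarily small factor. So we may use (1) with $h=0$.

Each $\kappa_j(t,\cdot)$ is bounded and has boundedly many monotone pieces. Its Riemann sums therefore converge to its integral uniformly in $t$. These sums are definable, and the integral is at least $1/C$, so the relative error also tends to zero uniformly. ∎

### 4.3 Covering numbers

**Lemma 4.4.** *Let $h(\theta,v)$ be controlled, with $\theta\in\mathbb R^p$. There is a constant $C$ with the following property. For all $v_1,\dots,v_n$ and $\eta\in(0,1)$, the vectors $(h(\theta,v_i))_{i\le n}$ have an $\eta$-net of size $(C/\eta)^{2p}$ in the average absolute distance.*

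*Proof.* We use Dudley's extraction argument [10]. Suppose $M\ge2$ parameters give vectors that are pairwise more than $\eta$ apart. Let $\mu$ be the product of the empirical measure of the $v_i$ and the uniform measure on the cube. Then the sets $\{(v,u):u\in A_{\theta,v}\}$ have pairwise symmetric differences of $\mu$-measure more than $\eta/C_1$.

With positive probability, $\lceil2C_1\log M/\eta\rceil$ random points separate all pairs. Fact 2.3 gives $M\le C_2(\log M/\eta)^p\le C_3\sqrt M\,\eta^{-p}$. A maximal separated set is the required net. ∎

## 5 Upper bounds

### 5.1 From likelihood ratios to learning

Let $\lambda_{\theta\theta'}(y,x)\in[0,1]$ be a version of the density of $P_\theta(\cdot\mid y)$ with respect to $P_\theta(\cdot\mid y)+P_{\theta'}(\cdot\mid y)$. The next lemma is Yatracos's argument [27], with softened tests.

**Lemma 5.1.** *Suppose that on any $n$ points, the functions $\lambda_{\theta\theta'}$ have an $\varepsilon^2$-net of size $N$ in the average absolute distance. If $n\ge\log(2N/\delta)/\varepsilon^2$, the model can be 3-learned from $n$ samples with additive error $O(\varepsilon)$.*

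*Proof.* Let $\psi_{\theta\theta'}$ be $(2\lambda_{\theta\theta'}-1)/\varepsilon$, clipped to $[0,1]$. With $v=2\lambda-1$ we have $v\psi\ge v_+-\varepsilon/4$. Integrating against $P_\theta+P_{\theta'}$ gives, for every $y$,
$$P_\theta(\psi_{\theta\theta'}\mid y)-P_{\theta'}(\psi_{\theta\theta'}\mid y)\ge\mathrm{TV}\big(P_\theta(\cdot\mid y),P_{\theta'}(\cdot\mid y)\big)-\varepsilon/2.\tag{2}$$
The learner returns a $\hat\theta$ that minimizes, to within $\varepsilon$,
$$S(\theta)=\sup_\psi\Big|\frac1n\sum_i\big(\psi(Y_i,X_i)-P_\theta(\psi\mid Y_i)\big)\Big|,$$
where $\psi$ ranges over all these tests.

Fix $\theta^*$ whose loss is within $\varepsilon$ of the infimum. Let $D_\theta(y)$ be the total variation distance between $P_\theta(\cdot\mid y)$ and $P_{\theta^*}(\cdot\mid y)$. Then $D_\theta(y)=P_{\theta^*}(b_\theta\mid y)$, where $b_\theta=2-1/\max(\lambda_{\theta^*\theta},1/2)$ is a 4-Lipschitz function of $\lambda_{\theta^*\theta}$. Consider
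$$\sup_\psi\Big|\frac1n\sum_i\big(\psi(Y_i,X_i)-Q(\psi\mid Y_i)\big)\Big|\quad\text{and}\quad\sup_\theta\Big|\frac1n\sum_iD_\theta(Y_i)-\mathbf ED_\theta(Y)\Big|.$$

The classes $\{\psi\}$ and $\{b_\theta\}$ have empirical $O(\varepsilon)$-nets of size $N$. Symmetrization and the maximal inequality for finite classes bound the expectation of the first supremum by $O(\varepsilon+\sqrt{\log(2N)/n})$. For the second, draw $X_i^*\sim P_{\theta^*}(\cdot\mid Y_i)$ and use Jensen's inequality to replace $D_\theta(Y_i)$ by $b_\theta(Y_i,X_i^*)$. The same bound follows.

By the bounded differences inequality, with probability $1-\delta$ both suprema are $O(\varepsilon)$, and the average of $\mathrm{TV}(P_{\theta^*}(\cdot\mid Y_i),Q(\cdot\mid Y_i))$ is at most $\operatorname{err}(\theta^*)+O(\varepsilon)$. On this event $S(\theta^*)\le\operatorname{err}(\theta^*)+O(\varepsilon)$. By (2),
$$\mathbf ED_{\hat\theta}(Y)\le S(\hat\theta)+S(\theta^*)+O(\varepsilon)\le2\operatorname{err}(\theta^*)+O(\varepsilon).$$
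The triangle inequality completes the proof. ∎

### 5.2 Tame models

**Lemma 5.2.** *In a tame model, $\lambda$ can be chosen to be a tame function of $(\theta,\theta',y,x)$.*

*Proof.* Write $t=(\theta,y)$. Decompose the graph $\{(t,x,z):x=G(t,z)\}$ into $C^1$ cells, with the variables in this order. For fixed $t$, the projections of these cells partition the $z$-space.

Each cell is parametrized by free coordinates $(x_I,z_J)$, through definable $C^1$ maps $x=\xi(t,x_I)$ and $z=\zeta(t,x_I,z_J)$. The map $\zeta(t,\cdot)$ is injective because $z$ determines $x$. Cells with $|I|+|J|<m$ have null projections.

For each remaining cell, the change of variables formula shows that its contribution to $P_t$ has density
$$\frac{\int w(t,\zeta)\,|\det D\zeta|\,dz_J}{\sqrt{\det(D\xi^{\mathsf T}D\xi)}\ \int w(t,z)\,dz}$$
with respect to the Hausdorff measure $\mathcal H^{|I|}$ on the image of $\xi$. The integral in the numerator is over the cell's fiber. Summing over cells gives
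$$P_t=\sum_{r=0}^df_r(t,\cdot)\,\mathcal H^r,$$
where $f_r$ is tame and $f_r(t,\cdot)$ vanishes outside a set of dimension at most $r$.

Let $t'=(\theta',y)$. At $x$, take the least $r$ with $f_r(t,x)+f_r(t',x)>0$, and set $\lambda=f_r(t,x)/(f_r(t,x)+f_r(t',x))$. Set $\lambda=0$ if there is no such $r$. These cases are definable by Theorem 4.3, so $\lambda$ is tame. Sets of dimension less than $r$ are $\mathcal H^r$-null, so $\lambda\cdot(P_t+P_{t'})=P_t$. ∎

*Proof of Theorem 1.4.* The function $\lambda$ is tame and bounded, so it is controlled by Theorem 4.3. Lemma 4.4, applied to the $2p$ parameters $(\theta,\theta')$, gives $\log N=O(p\log(C/\varepsilon))$. Apply Lemma 5.1 and rescale $\varepsilon$. ∎

### 5.3 ReLU energies

Here we construct the decomposition of Theorem 4.3 explicitly.

Let $\Pi=\{\ell_1,\dots,\ell_{J-1}\ge0\}\subset\mathbb R^k$ be a polyhedron with nonempty interior, where no affine function $\ell_j$ is identically zero. Let $t$ be affine with $\min_\Pi t=0$. Put $\ell_J=1-t$, and suppose that $K=\Pi\cap\{t\le1\}$ is bounded.

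Rescale every $\ell_j$ to have maximum 1 on $K$. Choose $k$ of them whose linear parts have the largest absolute determinant $\Delta$, and use them as coordinates; this is the classical maximum-determinant basis. The *shape* is the array of coefficients of all the $\ell_j$ in these coordinates.

In the new coordinates, $K\subseteq[0,1]^k$. By Cramer's rule, the linear coefficients lie in $[-1,1]$, so the constant terms lie in $[-k,k+1]$. Moreover, $\int_\Pi e^{-t}=I/\Delta$, where $I$ depends only on the shape.

**Lemma 5.3.** *For $\eta\in(0,1/2)$ there is $\zeta\ge(\eta/kJ)^{O(1)}$ such that any two shapes whose entries differ by at most $\zeta$ satisfy $|\log I-\log I'|=O(\eta)$.*

*Proof.* Work in the new coordinates, and let $v_0\in K$ satisfy $t(v_0)=0$. Shrinking $\Pi$ by half about $v_0$ gives $\int_\Pi e^{-t/2}\le2^kI$. So for $T=2k+2\log(1/\eta)$, the region $\{t>T\}$ contributes at most $\eta I$. On the rest of $\Pi$ we have $v_0+(v-v_0)/T\in K$, and therefore $\|v\|_\infty\le T+1$.

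Let $c$ be the average of $J$ points of $K$, one maximizing each $\ell_j$. Then $\ell_j(c)\ge1/J$ for all $j$. Put $\beta=\eta/k$ and $\zeta=\beta/(J(k+1)(T+1))$.

For $v\in\Pi$ with $t(v)\le T$, the point $\tilde v=(1-\beta)v+\beta c$ satisfies every constraint of $\Pi$ with slack at least $\beta/J$. Changing the shape moves each $\ell_j(\tilde v)$ by at most $\beta/J$. Hence $\tilde v\in\Pi'$ and $t'(\tilde v)\le t(v)+2\beta$. It follows that
$$I'\ge(1-\beta)^ke^{-2\beta}(1-\eta)I.$$
Exchanging the two shapes gives the reverse bound. ∎

*Proof of Theorem 1.6.* We may assume that $m\le W$, since otherwise no $F_\theta$ is integrable. Because $E_\theta$ is Lipschitz, an integrable $F_\theta$ is finite and positive everywhere. The likelihood ratios have the form
$$\lambda=\frac{F_\theta}{F_\theta+e^aF_{\theta'}},\qquad(\theta,\theta',a)\in\mathbb R^{2W+1}.$$

Fix $x_1,\dots,x_n$, a number $\eta\in(0,1/2)$, and a finite set of such triples. We partition this set into
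$$\exp\big(O(W^2+W\log(n/\eta))\big)\tag{3}$$
parts, on each of which every $\lambda(x_i)$ varies by $O(\eta)$. This bounds packing numbers, and hence covering numbers.

*Polyhedra.* Restrict $z$ to a cube so large that each of the finitely many integrals changes by a factor of at most $e^\eta$. Fix $x_i$, one of the two parameter vectors, and an activation pattern. All pre-activations and the output are then affine in $z$. Their coefficients are polynomials of degree at most $W$ in the weights.

Let $\Pi\subset\mathbb R^{m+1}$ consist of the pairs $(z,s)$ satisfying the cube constraints, the pattern's weak inequalities, and $s\ge E$. Discard the pattern if $\Pi$ has empty interior, or if it declares active a unit whose pre-activation is identically zero. Delete any remaining identically zero constraints.

The surviving patterns partition the cube up to a null set. With $s_0=\min_\Pi s$ and $t=s-s_0$, each contributes
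$$\int_\Pi e^{-s}=e^{-s_0}I/\Delta.$$

*Four algebraic refinements.* Each polyhedron has $O(W)$ constraints, and so has $2^{O(W)}$ candidate vertices, given by Cramer's rule. We refine the partition four times, treating all the polyhedra together.

1. Fix the signs of the constraint coefficients, of the determinants defining the candidates, and of each constraint at each candidate. Also fix the order of the candidates by $s$. Since $\Pi$ contains no line, this decides whether it is empty. Otherwise $s_0$ becomes a fixed rational function of the weights.
2. Do the same for $K$, ordering the vertices by each constraint. Each $\max_K\ell_j$ becomes a fixed rational function. This decides whether $\Pi$ has interior, which holds exactly when all these maxima are positive.
3. Fix the order of the squared determinants of the rescaled constraints. The shape entries, and $\Delta$ up to sign, become fixed rational functions.
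4. Compare each shape entry with the multiples of $\zeta$ in its range.

All degrees are $W^{O(1)}$. Each refinement uses $n2^{O(W)}\eta^{-O(1)}$ polynomials per existing part. By Fact 2.4(a), the number of parts is bounded as in (3).

*The last refinement.* By Lemma 5.3, on each part every $I$ can be replaced by a constant, at a cost of $O(\eta)$ in $\lambda$. Then $\lambda(x_i)$ is a subsum of $r\le2^{W+1}$ positive terms, divided by their total. The logarithm of the ratio of two terms has the form $A+\log|B|$, with $A,B$ rational of degree $W^{O(1)}$.

Compare all these logarithms with a grid of spacing $\eta$ covering $[-\log(r/\eta),\log(r/\eta)]$. Shift the grid slightly to avoid ties. By Lemma 2.5, the number of parts still satisfies (3).

Take two triples in one final part, and divide all terms by the term that is largest for the first triple. Each ratio either agrees for the two triples up to a factor $e^\eta$, or is at most $\eta/r$ for both. So $\lambda(x_i)$ differs by $O(\eta)$, as claimed.

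Taking $\eta$ to be a small multiple of $\varepsilon^2$ gives $\log N=O(W^2+W\log(n/\varepsilon))$. Since
$$W\log n=W\log(W/\varepsilon^2)+W\log(n\varepsilon^2/W),$$
the condition of Lemma 5.1 holds at the stated sample size. ∎

## 6 The lower bounds

### 6.1 Hidden variables

As in [4], we combine a code with Fano's inequality. The new point is that each of $m$ weights hides about $m$ bits, even at constant depth.

*Proof of Theorem 1.7(a).* For $B\in\mathbb Z/2^m\mathbb Z$ with binary digits $\beta_1,\dots,\beta_m$, let $h(B)=(-1)^{\sum_{j<m}\beta_j\beta_{j+1}}$. This is the Rudin–Shapiro sequence. It satisfies $|\sum_{B=0}^{2^m-1}h(B)\omega^B|^2\le2^{m+1}$ whenever $|\omega|=1$ [24].

By Parseval's identity, the correlations $\rho(a)=2^{-m}\sum_Bh(B)h(B+a)$ satisfy $\sum_a\rho(a)^2\le2$. Since $\rho(0)=1$ and $\rho(a)=\rho(-a)$, we have $|\rho(a)|\le1/\sqrt2$ for $0<a<2^{m-1}$. So any two distinct shifts of $h$ by elements of $S=\{0,\dots,2^{m-1}-1\}$ disagree on more than $1/7$ of the points.

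*The distributions.* Put $\gamma=100\varepsilon$, and let $u$ be the uniform density on $\mathcal X=[0,m)\times[0,2^m)\times[-1,1]$. For $a=(a_0,\dots,a_{m-1})\in S^m$, define
$$f_a(x)=u(x)\Big(1+\gamma\,h\big(\lfloor x_2\rfloor-a_{\lfloor x_1\rfloor}\big)\operatorname{sign}x_3\Big).$$
The Gilbert–Varshamov bound gives $2^{\Omega(m^2)}$ vectors $a$ that differ pairwise in at least $m/4$ positions. Their densities are pairwise at distance at least $\gamma/28>3\varepsilon$. Also $\mathrm{KL}(f_a\|u)\le\chi^2(f_a\|u)=\gamma^2$. By Fact 2.6, learning them to error $1.1\varepsilon$ with probability $0.6$ requires $\Omega(m^2/\varepsilon^2)$ samples.

*The network.* Let $r(t)=(\Lambda t)_+-(\Lambda t-1)_+$. Let $\pi:\mathbb R\to[-1,1]$ be piecewise linear, with $O(m)$ pieces and $\pi(j)=(-1)^j$ for integers $0\le j\le m$. For $z\in\mathbb R^m$, compute
$$\beta_j=r(z_j),\qquad B=\sum_j2^{j-1}\beta_j,\qquad A=a_0+\sum_{i=1}^{m-1}(a_i-a_{i-1})\,r(x_1-i),$$
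$$V=B+A-2^mr(B+A-2^m+\tfrac12),\qquad H=\pi\Big(\sum_{j<m}(\beta_j+\beta_{j+1}-1)_+\Big).$$
With $\tanh\alpha=\gamma$ and $\ell_1$ distances, set
$$E=\Lambda\operatorname{dist}\big((x,z),\mathcal X\times[-1,1]^m\big)+\Lambda\operatorname{dist}\big(x_2,[V,V+1]\big)-\alpha\big(|H+2r(x_3)-1|-1\big).$$
This is a fixed ReLU architecture of constant depth with $O(m)$ weights.

Let $\Lambda\to\infty$. Almost everywhere on $\mathcal X\times[-1,1]^m$, the $\beta_j$ become bits, $V$ becomes $B+a_{\lfloor x_1\rfloor}\bmod2^m$, and the last term becomes $-\alpha h(B)\operatorname{sign}x_3$. Each value of $B$ occupies unit volume in $z$, and $e^{\pm\alpha}=(1\pm\gamma)\cosh\alpha$. By dominated convergence, the normalized marginal tends to $f_a$ in total variation.

Given a learner that uses $n$ samples, choose $\Lambda$ so that all these finitely many approximations are within $\min(\varepsilon/10,1/(100n))$. The learner then learns the $f_a$ to error $1.1\varepsilon$ with probability at least $0.6$. Taking $m$ proportional to $W$ proves the claim. ∎

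### 6.2 Nested normalization

*Proof of Theorem 1.7(b).* We adapt the quantifier trick of Davenport and Heintz [8]. Let $T(a)=1-|2a-1|$ on $[0,1]$, and write $\neg f=\mathbf 1[f=0]$. Define
$$R_0(a,b)=\mathbf 1\big[|b-T(a)|<\zeta\big],\qquad R_{j+1}(a,b)=\neg\neg\int_0^1\neg\Big(\int_0^1\neg R_j(\sigma_u)\,du\Big)\,dc,$$
where $\sigma_u=(a,c)$ for $u<1/2$ and $\sigma_u=(c,b)$ otherwise. Each level adds $O(1)$ operations and uses the preceding level once.

By induction, $R_j(a,b)$ indicates that there is a sequence $a=a_0,\dots,a_{2^j}=b$ in $[0,1]$ with $|a_{i+1}-T(a_i)|<\zeta$ for all $i$. Here we use that the admissible midpoints $c$ form a relatively open set, which has positive measure when nonempty.

Put $N=2^s$ and $f(\theta,y)=\int_{1/2}^1R_s(\theta y,b)\,db$. For $\theta\in[0,1]$ and $1\le i\le N$, we have $T^N(\theta2^{-i})=T^{N-i}(\theta)$. Every one of the $2^N$ patterns of nonzero signs of $T^j(\theta)-1/2$, $0\le j<N$, occurs. Choose one $\theta$ for each. For small $\zeta$, the functions $\neg f(\theta,\cdot)$ then realize every binary pattern on $\{2^{-1},\dots,2^{-N}\}$.

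Now replace each operation $\neg g$ by $1/(1+\Lambda g)$, with its own constant $\Lambda$. Send these constants to infinity, innermost first. By bounded convergence, this recovers the original values. So some finite constants approximate all the patterns within $0.01$.

The outermost expression $1/(1+\Lambda f)$ is the probability that $Z<0$ under the tame weight $\mathbf 1_{(-1,0)}(z)+\Lambda f\,\mathbf 1_{(0,1)}(z)$. Let $X=\mathbf 1[Z<0]$, and let $Y$ be uniform on the $N$ covariates.

A binary code of distance $N/4$ gives $2^{\Omega(N)}$ joint laws that are pairwise more than $1/5$ apart. Each has divergence at most $\log2$ from the law in which $X$ is an independent fair bit. Fact 2.6 gives the bound $\Omega(N)$. ∎

## 7 Discussion and open problems

For every tame model, the number of parameters bounds the leading term of the sample complexity as $\varepsilon\to0$, up to a factor $\log(1/\varepsilon)$. At fixed accuracy the size of the model matters too, and marginalization and nested normalization can each make it dominate. By the reduction of Afzali et al. [1], tame models without covariates are also learnable under approximate differential privacy.

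**A single normalization.** Suppose $w$ is computed by a size-$s$ circuit with arithmetic, comparison and exponential gates, and no inner integrals. Do $\operatorname{poly}(s,1/\varepsilon)$ samples suffice to learn its marginals? Theorem 1.6 settles this for ReLU energies. Our compactness argument gives no such bound in general.

**The logarithmic factor.** Can the factor $\log(1/\varepsilon)$ be removed from Theorem 1.4? Approximation with relative error does not control cancellation between two nearly equal integrals, so a new idea seems necessary.

**Other structures.** Beyond o-minimality and the presence of $\exp$, the proof of Theorem 1.4 uses only the slowest steep element from Step 2 of Lemma 4.1. Does the theorem hold for weights definable in an arbitrary o-minimal expansion of the real field?
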